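# A two-point proof of the risk-ratio minimaxity of the adaptive kernel density estimate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Bretagnolle and Mielniczuk proved that the kernel estimate of $f(0)$ with a suitably truncated plug-in bandwidth is asymptotically minimax for the ratio of mean square errors, over densities whose second derivative is bounded near 0. We give a short proof, which uses two densities, the Cauchy–Schwarz inequality and one elementary moment bound. Provided the pilot bandwidth tends to 0, any positive bound on the second derivative may be prescribed.

*Key words:* Plug-in bandwidth, kernel estimate, risk ratio, superefficiency.

**RÉSUMÉ.** — Bretagnolle et Mielniczuk ont montré que l'estimateur à noyau de $f(0)$, à fenêtre estimée et convenablement tronquée, est asymptotiquement minimax pour le rapport des risques quadratiques, sur les densités de dérivée seconde bornée près de 0. Nous en donnons une preuve courte, fondée sur deux densités, l'inégalité de Cauchy–Schwarz et une majoration élémentaire de moments.

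*Classification A.M.S.:* 62G07, 62G20, 62C20.

## 1. INTRODUCTION

We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$, and measure the quality of an estimate $T$ of $f(0)$ by $R(f,T)=E_f(T-f(0))^2$. For a function $G$ and $h>0$ write

$$S(G,h)=(nh)^{-1}\sum_{i=1}^n G(-X_i/h).$$

Thus $S(K,h)$ is the usual estimate with kernel $K$. In the regular case its asymptotically best bandwidth solves $nh^5=\kappa f(0)/f''(0)^2$, where $\kappa=\int K^2\big/\big(\int y^2K(y)\,dy\big)^2$. Following Woodroofe [9], one estimates $f(0)$ and $f''(0)$ with a pilot kernel $H$ and a pilot bandwidth $\delta$:

$$U=S(H,\delta),\qquad V=\delta^{-2}S(H'',\delta),\qquad \delta=An^{-1/5+\varepsilon}.$$

The adaptive estimate is then

$$\varphi_n=S(K,\hat h),\qquad n\hat h^5=\big(n^{-a}\vee \kappa U/V^2\big)\wedge n^{b}. \tag{1.1}$$

(The quotient is $+\infty$ if $V=0<U$. Its value for $V=0\ge U$ is immaterial.)

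The main result of Bretagnolle and Mielniczuk [1, Corollary 3] says that, for sufficiently regular kernels, $a>0$ and $0<11b/5<6\varepsilon$,

$$\liminf_n\ \inf_T\ \sup_{f\in\mathscr F}\ R(f,T)/R(f,\varphi_n)\ge1, \tag{1.2}$$

where $\mathscr F$ consists of the twice differentiable densities with $f''$ bounded on $[-1/4,1/4]$. Their proof first treats deterministic bandwidths. The Cramér–Rao bound, along a one-parameter family built from $K$, leads to a differential inequality, which is analysed by convexity and symmetrization. They then pass to $\hat h$ by expanding the means of $U$ and $V$ and applying Bennett's inequality, uniformly over the family.

We replace all of this by the following observation. At a density $f_0$ equal to 1 near 0, the estimate $\varphi_n$ is superefficient: its error is $o(n^{-2/5})$. So is the error of any competitor which beats it there. If $f_0$ is raised by a bump of height $\Delta\asymp n^{-2/5}$ and width of order $n^{-1/5}$, both estimates stay within $o(\Delta)$ of 1. Both therefore have risk $(1+o(1))\Delta^2$, and the ratio tends to 1. The bump need not be related to $K$, and kernel sums have to be studied only under $f_0$, where they have no bias.

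The ingredients are known. From [1] we keep the flat density, the fact that $\hat h$ sticks to its upper limit, and the crude bound on $\varphi_n$ when it does not. Lower bounds by local perturbation go back to Farrell [6]. Inequality (2.3) below is a form of the constrained risk inequality of Brown and Low [2], and its one-line proof is the one used by Duchi and Ruan [5]. For the cost of superefficiency at a point see also Lepskii [7] and Cai and Low [4]. Superefficiency of adaptive kernel estimates is discussed by Brown, Low and Zhao [3]. What we add is that the same change of measure also bounds the risk of $\varphi_n$ *from above*, and that the two bounds match. No outside result is used in the proofs.

*Note.* — The bounds of [1] for deterministic bandwidths are not needed here, and we do not reprove them.

## 2. THE CONSTRUCTION

Our standing assumptions are:

(a) $K$ and $H$ are bounded, have compact support and integrate to 1;

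(b) $H$ is twice differentiable and $H''$ is bounded;

(c) $\kappa$, $A$, $a$ are positive constants and $0<b<5\varepsilon<1$.

The kernels of [1] satisfy (a) and (b), and $11b/5<6\varepsilon$ implies $b<5\varepsilon$. The inequality $5\varepsilon<1$ says that $\delta\to0$, as condition (e) of [1] requires of bandwidths; see also the final Remark.

Put $I=[-1/4,1/4]$ and fix $M>0$. Let $\mathscr F_M\subset\mathscr F$ be the family of twice differentiable densities such that $|f-1|\le1/2$ and $|f''|\le M$ on $I$.

Take a smooth density $f_0$ equal to 1 on $I$. Take also a smooth function $g$ supported in $I$, with $\int g=0$ and $g(0)>0$, scaled so that $|g|\le1/2$ and $|g''|\le M$. Define

$$f_1(x)=f_0(x)+n^{-2/5}g(n^{1/5}x),\qquad \Delta=g(0)\,n^{-2/5}. \tag{2.1}$$

Then $f_0,f_1\in\mathscr F_M$, $f_0(0)=1$ and $f_1(0)=1+\Delta$. We write $P_j$, $E_j$ for probability and expectation under $f_j$.

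The likelihood ratio is $L=dP_1/dP_0=\prod_i\big(1+n^{-2/5}g(n^{1/5}X_i)\big)$, and

$$E_0L^2=\Big(1+n^{-1}\int g^2\Big)^n\le e^{1/8}<4.$$

By the Cauchy–Schwarz inequality, every statistic $Z$ satisfies

$$E_1|Z|=E_0(L|Z|)\le2\,(E_0Z^2)^{1/2}. \tag{2.2}$$

**LEMMA 1.** — *Let $\varphi$ be an estimate with $E_0(\varphi-1)^4\le s^4$, where $0<2s<\Delta$. Then for every estimate $T$ there is $j\in\{0,1\}$ such that*

$$R(f_j,T)\ge\Big(\frac{\Delta-2s}{\Delta+2s}\Big)^2R(f_j,\varphi).$$

*Proof.* — We have $R(f_0,\varphi)\le s^2$, so $j=0$ will do if $R(f_0,T)\ge s^2$. Suppose that $R(f_0,T)<s^2$. For any $T$, (2.2) with $Z=T-1$ gives

$$\Delta\le E_1|T-1|+E_1|T-1-\Delta|\le2R(f_0,T)^{1/2}+R(f_1,T)^{1/2}. \tag{2.3}$$

Hence $R(f_1,T)^{1/2}\ge\Delta-2s$. On the other hand, (2.2) with $Z=(\varphi-1)^2$ gives $E_1(\varphi-1)^2\le2s^2$, so $R(f_1,\varphi)^{1/2}\le\Delta+2s$ by the triangle inequality. Thus $j=1$ will do. □

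The moment bound we need is a special case of Rosenthal's inequality [8]. We include the usual direct proof.

**LEMMA 2.** — *Let $G$ be bounded with compact support, and let $h=h(n)\to0$ with $nh\to\infty$. For every fixed integer $k\ge1$,*

$$E_0\Big(S(G,h)-\int G\Big)^{2k}=O\big((nh)^{-k}\big).$$

*Proof.* — For large $n$ the function $G(-\,\cdot/h)$ vanishes off $I$. The variables $Y_i=G(-X_i/h)-h\int G$ are then centred and uniformly bounded, with $E_0Y_i^2\le h\int G^2$. So $E_0|Y_i|^r=O(h)$ for $2\le r\le 2k$.

Expand $(\sum_iY_i)^{2k}$. A product in which some index occurs exactly once has mean 0. Every other product involves $m\le k$ distinct indices. For each $m$ there are $O(n^m)$ such products, each with mean $O(h^m)$. Hence $E_0(\sum_iY_i)^{2k}=O((nh)^k)$, and it remains to divide by $(nh)^{2k}$. □

## 3. RESULTS

As in [1], Farrell's bound [6] for twice differentiable densities comes as a by-product: by (2.3), every estimate has risk at least $\Delta^2/9=g(0)^2n^{-4/5}/9$ at $f_0$ or at $f_1$. We turn to the main result.

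**THEOREM.** — *Assume (a)–(c) and let $\varphi_n$ be defined by (1.1). For every $M>0$ there is a constant $D$ such that, for all large $n$,*

$$1-Dn^{-b/10}\ \le\ \inf_T\ \sup_{f\in\mathscr F_M}\ \frac{R(f,T)}{R(f,\varphi_n)}\ \le\ 1 .$$

*In particular (1.2) holds, for $\mathscr F$ and for any other family containing some $\mathscr F_M$.*

The denominators are positive on $\mathscr F_M$ for large $n$, since $\varphi_n=0$ when all observations fall in $[1/8,1/4]$.

*Proof.* — For the upper bound take $T=\varphi_n$. For the lower bound it is enough to show that

$$E_0(\varphi_n-1)^4=O\big(n^{-8/5-2b/5}\big). \tag{3.1}$$

Indeed, Lemma 1 then applies with $s/\Delta=O(n^{-b/10})$, and the factor in that lemma is at least $1-8s/\Delta$.

*Proof of (3.1).* — The bandwidth $\hat h$ lies between $h_-=n^{-(1+a)/5}$ and $h_+=n^{-(1-b)/5}$. It equals $h_+$ as soon as $U\ge1/2$ and $V^2\le\kappa n^{-b}/2$. Note that $\int H''=0$, because $H'$ is Lipschitz with compact support. Markov's inequality and Lemma 2, applied to $H$ and $H''$, give for every $k$

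$$\begin{aligned}
P_0(\hat h\ne h_+)&\le4^kE_0(U-1)^{2k}+(2n^b/\kappa)^kE_0V^{2k}\\
&=O\big((n\delta)^{-k}+n^{bk}(n\delta^5)^{-k}\big)=O\big(n^{-(5\varepsilon-b)k}\big).
\end{aligned}$$

As $b<5\varepsilon$, this probability decreases faster than any power of $n$. Since $|\varphi_n|\le\sup|K|/h_-$, Lemma 2 applied to $K$ with $k=2$ yields

$$E_0(\varphi_n-1)^4\le E_0\big(S(K,h_+)-1\big)^4+O(h_-^{-4})\,P_0(\hat h\ne h_+)=O\big((nh_+)^{-2}\big).$$

This is (3.1), because $nh_+=n^{(4+b)/5}$. □

*Remark.* — The substance of the theorem lies in the common bounds on $f$ and $f''$; the densities used in [1] obey such bounds too. If $\mathscr F$ is read with no common bound, then (1.2) holds at every fixed $n$ and for all values of the exponents, including $\varepsilon\ge1/5$.

To see this, fix $n$ and let $B$ be a bound for $|\varphi_n|$. Given $0<t<1$ and $u>B+1$, put $f=(1-t)f_0+tq$, where the smooth density $q$ is chosen so that $f(0)=u$. Since $f\ge(1-t)f_0$,

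$$\frac{R(f,T)}{R(f,\varphi_n)}\ge(1-t)^n\,\frac{E_0(T-u)^2}{(u+B)^2}.$$

Let $u\to\infty$, using Fatou's lemma, and then let $t\to0$.
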